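# Recovering connecting times from their order in dynamic networks with shifted intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth of a neural circuit can be modeled as a dynamic network in which two neurons connect after a random delay, counted from the activation of the later one. We ask whether the connecting times can be recovered, up to origin and unit, from the order of the edges alone. We consider one cluster whose unknown connecting intensity is infinitely differentiable and is positive exactly on a bounded interval longer than the range of the activation times. The activation times are drawn from a law that is absolutely continuous or has an isolated earliest point. Errors are measured in root mean square, omitting an arbitrarily small fixed fraction of the first and last edges.

Consistent recovery is then possible exactly when this law is not supported on an arithmetic progression. With $p$ nodes, the rate $1/p$ cannot be improved even if all parameters are known. It is attainable from the order alone exactly when an explicit series converges, which includes every absolutely continuous law. When the nodes activate in cohorts, two cohorts never suffice. Three give at best $\sqrt{\log p}/p$, a rate attained for badly approximable spacings, and almost every choice of four or more gives $1/p$. The rate $1/p$ extends to several unknown, distinct clusters that share an intensity support and an absolutely continuous activation law on an interval.

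*Key words and phrases.* Dynamic networks, shape invariant models, transformation models, ranks, small divisors.

## 1. Introduction

Neural circuits form as neurons mature and establish functional connections, a process that Wan et al. (2019) recorded in zebrafish embryos. To analyze such recordings, Zhang and Chen (2024) proposed the shape invariant dynamic stochastic block model (SidSBM). Each neuron has an unobserved activation time, and the connecting intensity of a pair is a representative curve shifted by the later of the two activation times.

Shape invariance is a statement about a particular clock, since curves that are translates on one time scale need not be translates on another. The right clock need not be that of the laboratory. For instance, the pace of zebrafish development varies with temperature (Kimmel et al. (1995)). If recorded time is an unknown increasing function of developmental time, only the *order* of the edges is unaffected. We therefore ask whether the order determines the connecting times, and how accurately.

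Existing methods for networks do not address this question. The block model of Matias, Rebafka and Villers (2018) is closed under smooth changes of clock, so it cannot single one out. Young et al. (2019) infer the order of the edges from the final graph, and DiTursi, Katsios and Bogdanov (2017) group time stamps to fit a discrete cascade model. In the SidSBM it turns out that the time shifts, which obstruct clustering, are what makes the clock recoverable.

A related problem has been studied for transformation models. Levine (1970) investigated when exactly known curves can be made parallel by a change of scale, including the periodic ambiguity caused by commensurable shifts. Kruskal (1965) estimated monotone transformations that make a table additive. Root-$n$ estimators of the transformation exist when the shifts are driven by an observed continuous covariate (Horowitz (1996), Chen (2002)). For unobserved fixed effects, Horowitz and Lee (2004) obtain estimators under proportional hazards, which fixes the error law, and Evdokimov (2011) studies nonparametric identification. Minimax theory for shifted curves takes the clock as known (Bigot and Gendre (2013)). We know of no earlier optimal rates when the transformation, the error law and the shifts are all unknown and there are no covariates.

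In this paper we characterize, under suitable assumptions, when the connecting times can be recovered and when the rate $1/p$ is attainable (Section 2). We introduce the estimation procedure in Section 3, and give the algorithm and its error bounds in Section 4. Section 5 treats activation in cohorts and networks with several clusters. All proofs are in the Supplementary Material.

## 2. Dynamic network model without time stamps

We begin with the SidSBM with one cluster. The nodes $1,\dots,p$ have independent activation times $v_i$ with law $G$ on $[0,1]$. The connecting times are

$$t_{ij}=\max(v_i,v_j)+X_{ij}. \tag{1}$$

The delays $X_{ij}$ are independent of each other and of the $v_i$. They have sub-probability density $f$, the *connecting intensity*, and equal $\infty$ with probability $1-\int f$. The $N$ pairs with finite connecting times are the edges. We observe only the edges and their relative ranks

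$$R_e=N^{-1}\#\{e':t_{e'}\le t_e\}.$$

Ranks cannot determine the origin or unit of time. For fixed $\varepsilon\in(0,1/4)$, call an edge *central* if $\varepsilon\le R_e\le1-\varepsilon$, and define the loss of an estimator $(\hat t_e)$ as

$$L_\varepsilon=\min_{a,b\in\mathbb R}\Big\{\frac1N\sum_{e\text{ central}}(a+b\hat t_e-t_e)^2\Big\}^{1/2}. \tag{2}$$

Write $f_p\to f$ if the intensities $f_p$ are supported in a fixed bounded set and converge uniformly to $f$ together with every derivative. A rate $r_p$ is *attainable* at $(f,G)$ if, for each $\varepsilon$, some estimator has $L_\varepsilon=O_P(r_p)$ along every sequence $f_p\to f$. This local uniformity excludes estimators that guess $f$ exactly.

The answer depends on how nearly periodic $G$ is. Define

$$\Delta(\omega)=1-\Big|\int e^{\mathrm i\omega v}\,dG(v)\Big|^2,\qquad \Delta_k=\min_{k\le\omega\le k+1}\Delta(\omega),\qquad V_M=\sum_{k=1}^M\frac1{k^2\Delta_k}. \tag{3}$$

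We call $G$ *lattice* if it is supported on an arithmetic progression. Otherwise $\Delta(\omega)>0$ for $\omega\neq0$, so $1\le V_M<\infty$ for every finite $M$.

**Assumption 1.** Let $v_-$ and $v_+$ be the smallest and largest points of the support of $G$.

- (C1) $f\in C^\infty(\mathbb R)$, and $\{f>0\}$ is a bounded interval of length greater than $v_+-v_-$.
- (C2) Either $G$ is absolutely continuous, or $v_-$ is an isolated point of its support.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

- (P1) *If $G$ is not lattice, the connecting times can be estimated consistently in the loss (2), along every sequence $f_p\to f$. If $G$ is lattice, no rate tending to zero is attainable. In that case there are intensities $f^*$ arbitrarily close to $f$ such that no estimator is consistent under both $f$ and $f^*$.*
- (P2) *The rate $1/p$ is attainable if and only if $V_\infty<\infty$. In particular, it is attainable whenever $G$ is absolutely continuous.*
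- (P3) *No estimator has $L_\varepsilon=o_P(1/p)$, even if $f$ and all activation times are known.*

Condition C1 makes the connecting periods of early and late nodes overlap, so that they can be compared. Condition C2 lets us find many pairs for which we know which node attains the maximum in (1).

Statement P1 is the statistical form of the periodic ambiguity in Levine (1970), and P2 is our main result. Informally, a distortion of the clock with frequency $\omega$ can be absorbed into $f$ to the extent that all activation times share the same phase. What cannot be absorbed carries information of order $p^2\omega^2\Delta(\omega)$. Adding the reciprocals over frequencies gives $V_\infty/p^2$.

## 3. Estimation procedure

Suppose that we have a set of early nodes, the *anchors*, and a set of nodes that activate no earlier than any anchor, the *probes*. An edge between probe $i$ and an anchor appears at $v_i$ plus a delay. Thus the time that a probe takes to go from its $k$th such edge to its $l$th has the same law for every probe. We look for the clock on which these durations agree.

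For each probe take two disjoint samples of $n$ edges to anchors. Fix a small $\alpha>0$, and put

$$H=\lfloor p^{1/4}\rfloor,\qquad k_r=\lceil n\{\alpha+(1-2\alpha)r/H\}\rceil,\quad r=0,\dots,H.$$

Let $T^a_{ir}$ be the $k_r$th smallest time in sample $a\in\{1,2\}$ of probe $i$. Let $\hat\Psi$ be the empirical distribution function of a separate set of *reference edges*. For any edge $e$, the value $\hat\Psi(t_e)$ is determined by the order.

A function $g$ on $[0,1]$ defines a candidate clock $g\circ\hat\Psi$. Its rescaled durations, and their deviations from the average over probes, are

$$d^a_{ir}g=H\{g(\hat\Psi(T^a_{ir}))-g(\hat\Psi(T^a_{i,r-1}))\},\qquad D^a_{ir}g=d^a_{ir}g-\operatorname{ave}_{i'}d^a_{i'r}g. \tag{4}$$

For arrays indexed by probes $i$ and $r=1,\dots,H$, write $\langle x,y\rangle=\operatorname{ave}_{i,r}x_{ir}y_{ir}$ and $\|x\|^2=\langle x,x\rangle$. We propose

$$\hat g=\arg\min\{\langle D^1g,D^2g\rangle:\ g\text{ a polynomial},\ \deg g\le M,\ g(1/4)=0,\ g(3/4)=1\}. \tag{5}$$

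This criterion is related to that of Kruskal (1965). However, a sum of squares would also reward clocks that shrink the sampling noise. The product of two independent samples avoids this bias, as in split-sample instrumental variables (Angrist and Krueger (1995)).

For nearly lattice laws, where we seek only consistency, we use a second estimator $\check g$. It minimizes

$$\|D^1g\|^2+p^{-1/4}\|g\|_{C^2[0,1]}^2 \tag{6}$$

to within a factor of two, subject to $g(1/4)=0$ and $g(3/4)=1$.

## 4. Algorithm

Problem (5) is quadratic, so it requires solving one linear system. It remains to select the anchors and probes from the order.

**Algorithm 1.** *Input:* the ordered edges, $\alpha$, $M$.

1. Split the nodes by index into thirds $\mathcal V_0,\mathcal V_1,\mathcal V_2$. Let $\hat\Psi_0$ and $\hat\Psi$ be the empirical distribution functions of the edges inside $\mathcal V_0$ and inside $\mathcal V_2$.
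2. Give each $i\notin\mathcal V_0$ the score $s_i=|\mathcal V_0|^{-1}\sum_{j\in\mathcal V_0:\,t_{ij}<\infty}\hat\Psi_0(t_{ij})$.
3. The anchors are the fraction $\alpha$ of $\mathcal V_1$ with the lowest scores. The probes are the fraction $1-2\alpha$ of $\mathcal V_2$ with the highest scores.
4. Let $n$ be the largest integer such that every probe has $2n$ edges to anchors. Form the two samples of each probe in order of anchor index.
5. Solve (5).

*Output:* $\hat t_e=\hat g(\hat\Psi(t_e))$ for every edge. If a step is undefined, output zero.

**Theorem 2.** *Suppose that Assumption 1 holds and $G$ is not lattice. Fix $\varepsilon$. For every sufficiently small $\alpha$ and every sequence $f_p\to f$:*

(a) *If $M\ge p^{c}$ for some $c>0$ and $MV_{M^5}\le p^{1/30}$ for large $p$, then Algorithm 1 has $L_\varepsilon=O_P(V_{M^5}^{1/2}/p)$.*

(b) *With $\check g$ in place of $\hat g$, it has $L_\varepsilon=o_P(1)$.*

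The same series gives a lower bound.

**Theorem 3.** *Suppose that (C1) holds and $G$ is not lattice. Fix $\varepsilon$, and let $M\to\infty$ with $\log M=o(\log p)$. There is $c>0$ such that for every estimator, even one given the activation times, some sequence $f_p\to f$ satisfies*

$$\liminf_{p\to\infty}\Pr\{L_\varepsilon\ge c\min(M,V_M)^{1/2}/p\}\ge1/8.$$

**Remark 1.** Apart from needing $\alpha$ small enough, Algorithm 1 uses no knowledge of $f$ or $G$. The single choice $M=\lceil p^{1/40}\rceil$ satisfies Theorem 2(a) whenever $V_m=O(\log m)$. We have not optimized the exponents.

## 5. Cohorts and clusters

### 5.1. Activation in cohorts

Suppose that $G$ has exactly $m$ support points $x_1<\dots<x_m$. Then (C2) holds. Put $\lambda_j=(x_j-x_1)/(x_m-x_1)$ for $1<j<m$. Let $\|x\|_{\mathbb Z}$ denote the distance from $x$ to the nearest integer. A number $\lambda$ is *badly approximable* if $\inf_{l\ge1}l\|l\lambda\|_{\mathbb Z}>0$, as is every quadratic irrational.

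**Corollary 1.** *Suppose that (C1) holds.*

(a) *If $m\le2$, no rate tending to zero is attainable.*

(b) *If $m=3$, no rate $o(\sqrt{\log p}/p)$ is attainable. The rate $\sqrt{\log p}/p$ is attainable if $\lambda_2$ is badly approximable.*

(c) *If $m\ge4$, the rate $1/p$ is attainable for Lebesgue almost every $(\lambda_2,\dots,\lambda_{m-1})$.*

Diophantine approximation also governs boxcar deconvolution (Johnstone and Raimondo (2004)). The sum behind part (b) is classical in number theory (see Beck (2014)).

### 5.2. Several clusters

In the full SidSBM, node $i$ has an unknown membership $z_i\in\{1,\dots,K\}$, and $X_{ij}$ has intensity $f_{z_iz_j}$.

**Proposition 1.** *Let $K$ be known. Suppose that the memberships are i.i.d. with positive probabilities and independent of the activation times, and that $G$ is absolutely continuous with an interval as its support. Suppose also that the fixed intensities $f_{qk}$ satisfy (C1) with a common set $\{f_{qk}>0\}$, and that no two rows of $(f_{qk})$ are equal. Then, from the order alone and in polynomial time, the clusters can be recovered exactly with probability tending to one, and the connecting times can be estimated with $L_\varepsilon=O_P(1/p)$.*

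In this setting, distinctness of the rows is the first identifiability condition of Zhang and Chen (2024).

## 6. Discussion

Under our assumptions, heterogeneous activation times allow a growing network to supply its own clock. Several questions remain.

First, our results concern smooth intensities and a fixed law $G$. We do not determine the rates under limited smoothness, without (C2), or at the extreme edges.

Second, the results are asymptotic, and we have not studied finite-sample performance. A practical version should reuse the edges that Algorithm 1 discards.

Finally, a clock estimated within one subject requires no matching of neurons across subjects. It may therefore help in comparing circuits that develop at different speeds.

## Supplementary Material

Positive constants $c,C$ do not depend on $p$, and "w.h.p." means with probability tending to one.

### S1. Preliminaries and selection of the probes

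Let $W=v_+-v_-$ and $\{f>0\}=(x_-,x_+)$. Let $\Psi_\infty$ be the distribution function of a finite connecting time under $(f,G)$. By (C1), its density is smooth, and positive on $(v_-+x_-,v_++x_+)$. We use three standard facts.

**(F1)** Among a prescribed set of order $p$ nodes, the empirical distribution function of the edge times is uniformly within $O_P(p^{-1/4})$ of its population version. Indeed, the number of edges present at a given time has variance $O(p^3)$. Apply Chebyshev's inequality at $p^{1/4}$ quantiles and use monotonicity. Along $f_p\to f$, the population version has bounded density and converges uniformly to $\Psi_\infty$.

**(F2)** On an interval of length of order one, a polynomial $g$ of degree at most $M$ satisfies the Markov and Nikolskii inequalities

$$\sup|g'|\le CM^2\sup|g|,\qquad \sup|g|\le CM\|g\|_{L^2}.$$

By the first inequality and Taylor's formula, enlarging the interval by $M^{-2}$ multiplies $\sup|g|$ by at most a constant. By Jackson's theorem, a $C^k$ function $u$ is uniformly within $C_kM^{-k}\|u\|_{C^k}$ of such a polynomial. See DeVore and Lorentz (1993).

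**(F3)** A Lipschitz function $Z$ of independent standard exponential variables satisfies $\operatorname{Var}Z\le4\sum_j\mathbb E(\partial_jZ)^2$ (Bobkov and Ledoux (1997)).

In Sections S1–S3 we work under the hypotheses of Theorem 2. Averages over $i$ run over the probes.

**Lemma 1.** *Fix $\kappa>0$. For sufficiently small $\alpha$, w.h.p. $n\asymp p$ and:*

(i) *no probe activates before any anchor;*

(ii) *each of $[v_-,v_-+\kappa]$ and $[v_+-\kappa,v_+]$ contains the activation times of a fraction at least $c$ of the probes;*

(iii) $\Delta^{(p)}(\omega):=1-|\operatorname{ave}_ie^{\mathrm i\omega v_i}|^2\ge c\Delta(\omega)-p^{-1/2}\log p$ *for $1\le\omega\le p$.*

*Proof.* By (F1), Hoeffding's inequality and a union bound, $\max_{i\notin\mathcal V_0}|s_i-\sigma(v_i)|=o_P(1)$, where

$$\sigma(v)=\iint\Psi_\infty(\max(v,u)+x)f(x)\,dx\,dG(u).$$

This function is continuous and strictly increasing on $[v_-,v_+]$. Hence, for any fixed gap, w.h.p. the scores correctly order all nodes whose activation times differ by that gap or more.

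Suppose first that $v_-$ is isolated, and take $3\alpha<G(\{v_-\})$. W.h.p. all anchors and all discarded nodes of $\mathcal V_2$ activate at $v_-$. The empirical law of the probes then dominates a constant multiple of that of $\mathcal V_2$. This gives (i) and (ii). In this case put $G_*=G$.

Suppose next that $G$ is absolutely continuous. Its quantile function $G^{-1}$ is strictly increasing. W.h.p. all anchors lie below $G^{-1}(3\alpha/2)$, all probes lie above it, and every node of $\mathcal V_2$ above $G^{-1}(3\alpha)$ is a probe. This gives (i), and (ii) for small $\alpha$. Let $G_*$ be $G$ conditioned to exceed $G^{-1}(3\alpha)$. By continuity and the Riemann–Lebesgue lemma, the function (3) for $G_*$ is bounded below on $[1,\infty)$.

In both cases the empirical law of the probes dominates a constant multiple of that of an i.i.d. sample from $G_*$ of size of order $p$. The characteristic function of this sample is within $O_P(\sqrt{\log p/p})$ of that of $G_*$ on $[1,p]$, by Hoeffding's inequality on a grid of mesh $1/p$. Now (iii) follows from

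$$\Delta^{(p)}(\omega)=\tfrac12\operatorname{ave}_{i,i'}|e^{\mathrm i\omega v_i}-e^{\mathrm i\omega v_{i'}}|^2.$$

Finally, the presence of edges between $\mathcal V_1$ and $\mathcal V_2$ is independent of the scores, so $n\asymp p$ w.h.p. ∎

From now on we condition on the activation times, the set of edges, and the times of the edges that touch $\mathcal V_0$. The two samples of every probe and the reference edges are then independent. By (i), each sample of probe $i$ consists of $v_i$ plus i.i.d. variables with density $f_p/\int f_p$. Call their distribution function $F$, and put

$$q_r=F^{-1}(k_r/n),\qquad I=[q_0,q_H].$$

Note that $q_r-q_{r-1}\asymp1/H$.

Let $\Psi$ be the conditional mean of $\hat\Psi$, and let $\psi=\Psi'$. Symmetrization and Doob's inequality give

$$\mathbb E\sup|\hat\Psi-\Psi|\le C/p. \tag{7}$$

Since $\Psi$ is a mixture of translates of $F$, each of its derivatives is bounded. Together with (F1) and (7), this shows that $\Psi\to\Psi_\infty$ and $\psi\to\Psi_\infty'$ uniformly, in probability.

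Put $A=[\varepsilon/2,1-\varepsilon/2]$. Choose $\kappa\le W/4$ and then $\alpha$ so small that w.h.p.

$$|I|\ge W+\kappa,\qquad \Psi^{-1}(A)\subset[v_-+\kappa+q_0,\ v_+-\kappa+q_H]. \tag{8}$$

W.h.p. we also have $\psi\ge c$ on a fixed compact interval $J$ that contains a fixed-width neighborhood of $[v_-+q_0,v_++q_H]$. We assume all these properties and those of Lemma 1. Write $t_0=\Psi^{-1}(1/4)$ and $t_1=\Psi^{-1}(3/4)$, so that $t_1-t_0\asymp1$.

### S2. A rigidity inequality

For $\eta\in C^1(J)$, let $u_i=\eta'(v_i+\cdot)$ and $\bar u=\operatorname{ave}_iu_i$, and define

$$Q(\eta)=\operatorname{ave}_i\|u_i-\bar u\|^2_{L^2(I)}.$$

This quantity vanishes for affine $\eta$. The next lemma is a quantitative converse.

**Lemma 2.** *Let $m\le p$ be a positive integer with $\Delta\ge p^{-1/3}$ on $[1,m]$, and let $\eta(t_0)=\eta(t_1)=0$. There is an interval $J_0$ with $\Psi^{-1}(A)\subset J_0\subset J$ such that*

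$$\sup_{J_0}|\eta|\le C\sqrt{V_mQ(\eta)}+Cm^{-1/2}\sup_{J_0}|\eta'|, \tag{9}$$

$$\operatorname{ave}_i\|u_i\|_{L^2(I)}^2\le CQ(\eta)+C\sup_{J_0}|\eta'|^2. \tag{10}$$

*The constants do not depend on $m$ or $\eta$.*

*Proof.* Write $Q=Q(\eta)$. By Lemma 1(ii), there are probes $i_0,i_1$ with $v_{i_0}\le v_-+\kappa$ and $v_{i_1}\ge v_+-\kappa$ that both satisfy $\|u_i-\bar u\|_{L^2(I)}^2\le CQ$. Put

$$b=v_{i_1}-v_{i_0}\in[W/2,W],\qquad J_0=[v_{i_0}+q_0,\ v_{i_1}+q_H].$$

Then $\operatorname{ave}_i\|u_i-u_{i_0}\|_{L^2(I)}^2\le CQ$, which proves (10).

Let $P$ be the $b$-periodic function that equals $\eta'$ on the first period of $J_0$. We have $\|\eta'(\cdot+b)-\eta'\|^2_{L^2(v_{i_0}+I)}\le CQ$. Telescoping over the boundedly many periods in $J_0$ gives

$$\|\eta'-P\|^2_{L^2(J_0)}\le CQ. \tag{11}$$

For every probe, $\{x\in I:v_i+x\in J_0\}$ is an interval of length at least $|I|-\kappa\ge b$. On this interval we may replace $\eta'$ by $P$ in $u_i-u_{i_0}$, at the cost (11). Therefore

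$$\operatorname{ave}_i\int_0^b|P(v_i+x)-P(v_{i_0}+x)|^2dx\le CQ.$$

Expand $P(x)=\sum_kc_ke^{\mathrm i\omega_kx}$ with $\omega_k=2\pi k/b$. Since $\operatorname{ave}_i|e^{\mathrm i\omega v_i}-e^{\mathrm i\omega v_{i_0}}|^2\ge\Delta^{(p)}(\omega)$, Parseval's identity and Lemma 1(iii) yield

$$\sum_{0<|\omega_k|\le m}|c_k|^2\Delta(\omega_k)\le CQ.$$

As $b\le1$, the positive $\omega_k$ lie in distinct intervals $[j,j+1]$ with $j\ge1$. Apply the Cauchy–Schwarz inequality separately below and above $m$ to obtain

$$\sum_{k\ne0}|c_k/\omega_k|\le C\sqrt{V_mQ}+Cm^{-1/2}\sup_{J_0}|\eta'|.$$

Integrating $P$ and using (11), we find that $\eta$ differs on $J_0$ from an affine function by at most a constant times this bound. The affine function obeys the same bound, because $\eta(t_0)=\eta(t_1)=0$. ∎

### S3. Proof of Theorem 2

Let $\delta=p^{-1/2}\log p$. For $a=1,2$, let $\mathcal E_a$ be the event $\max_{i,r}|T^a_{ir}-v_i-q_r|\le\delta$. Let $\mathcal E_3$ be the event $\sup|\hat\Psi-\Psi|\le p^{-1}\log p$. Their intersection $\mathcal E$ holds w.h.p., by Hoeffding's inequality and (7). Define $d^0$ and $D^0$ as in (4), with $\Psi(v_i+q_r)$ in place of $\hat\Psi(T^a_{ir})$.

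For part (a), write $V=V_{M^5}$. Let $\mathcal P$ be the space of polynomials of degree at most $M$ that vanish at $1/4$ and $3/4$. Put $\langle g,h\rangle_0=\langle D^0g,D^0h\rangle$ and $\|g\|_0=\|D^0g\|$.

*Step 1: stability.* Let $g\in\mathcal P$ and $\eta=g\circ\Psi$. On $[1,M^5]$ we have $\Delta\ge1/(M^{10}V)\ge p^{-1/3}$, so Lemma 2 applies with $m=M^5$. By (F2), $\sup_{J_0}|\eta'|\le CM^2\sup_{J_0}|\eta|$. The last term of (9) can thus be absorbed into the left side, giving $\sup_{J_0}|\eta|\le C\sqrt{VQ(\eta)}$.

Let $\mu_i=\sup_{\Psi(v_i+I)}|g'|$ and $\mu^2=\operatorname{ave}_i\mu_i^2$. Nikolskii's inequality and (10) give

$$\mu\le CM^3\sqrt{VQ(\eta)}\le Cp^{1/10}\sqrt{Q(\eta)}.$$

For $x\in[q_{r-1},q_r]$, Markov's inequality gives

$$|d^0_{ir}g-H(q_r-q_{r-1})\eta'(v_i+x)|\le CM^2\mu_i/H.$$

Hence $\sqrt{Q(\eta)}\le C\|g\|_0+CM^2\mu/H$. Since $M^2p^{1/10}/H\to0$, we conclude that $Q(\eta)\le C\|g\|_0^2$, and so

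$$\sup_A|g|\le C\sqrt V\,\|g\|_0,\qquad \mu\le Cp^{1/10}\|g\|_0. \tag{12}$$

In particular, $\langle\cdot,\cdot\rangle_0$ is an inner product on $\mathcal P$.

On $\mathcal E_a\cap\mathcal E_3$, the arguments of $g$ in $d^a$ and $d^0$ differ by at most $C\delta\le M^{-2}$. By (F2) and (12),

$$\|D^ag-D^0g\|\le CH\delta\mu\le\tau_p\|g\|_0,\qquad \tau_p=Cp^{-3/20}\log p. \tag{13}$$

*Step 2: the true clock.* The function $g_0=(\Psi^{-1}-t_0)/(t_1-t_0)$ has bounded derivatives of every order on $\Psi(J)$. As $M\ge p^c$, Jackson's theorem and an affine correction give a polynomial $g_*$ that is feasible in (5) and within $p^{-3}$ of $g_0$ on $\Psi(J)$. Put $\zeta=(\hat\Psi-\Psi)/\psi$. On $\mathcal E_3$, uniformly for $t$ within $\delta$ of $[v_-+q_0,v_++q_H]$,

$$t_0+(t_1-t_0)g_*(\hat\Psi(t))=t+\zeta(t)+O(p^{-2}\log^2p). \tag{14}$$

Thus, on $\mathcal E$, we have $(t_1-t_0)d^1g_*=y+z+o(1/p)$ uniformly in the entries, where

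$$y_{ir}=H(T^1_{ir}-T^1_{i,r-1}),\qquad z_{ir}=H\{\zeta(T^1_{ir})-\zeta(T^1_{i,r-1})\}.$$

Define $B(g,h)=\frac12\langle D^1g,D^2h\rangle+\frac12\langle D^2g,D^1h\rangle$. We claim that, for every fixed $g\in\mathcal P$,

$$\mathbb E[B(g_*,g)^2\mathbf 1_{\mathcal E}]\le Cp^{-2}\|g\|_0^2. \tag{15}$$

The array $D^2g$ sums to zero over $i$ for every $r$, so $\langle D^1g_*,D^2g\rangle=\langle d^1g_*,D^2g\rangle$. By the symmetry between the two samples, it suffices to bound $\langle y,D^2g\rangle$ and $\langle z,D^2g\rangle$.

*Step 3: noise in the durations.* By Rényi's representation, the order statistics of one sample are $v_i+\Gamma(\xi_k)$, where

$$\Gamma(s)=F^{-1}(1-e^{-s}),\qquad \xi_k=\sum_{j\le k}\frac{E_j}{n-j+1},$$

and the $E_j$ are independent standard exponentials. On $\mathcal E_1$, the variables $\xi_{k_r}$ lie in a fixed compact subinterval of $(0,\infty)$. Redefine $\Gamma$ outside it so that $\Gamma'$ and $\Gamma''$ are bounded. This leaves $y$ unchanged on $\mathcal E_1$, and its rows remain i.i.d.

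For constants $w_1,\dots,w_H$, let $Z=\sum_rw_r\{\Gamma(\xi_{k_r})-\Gamma(\xi_{k_{r-1}})\}$. For $j\le k_H$, let $r(j)$ be the least $r$ with $j\le k_r$, and put $w_0=0$. Differentiation in $E_j$ gives

$$|\partial_jZ|\le\frac Cn\Big\{|w_{r(j)}|+\sum_r|w_r|(\xi_{k_r}-\xi_{k_{r-1}})\Big\}.$$

Each increment $\xi_{k_r}-\xi_{k_{r-1}}$ has second moment at most $C/H^2$. By (F3), $\operatorname{Var}Z\le C(nH)^{-1}\sum_rw_r^2$.

Now condition on the second samples and the reference edges. Then $\langle y,D^2g\rangle$ has mean zero, because the rows of $y$ are i.i.d. and $D^2g$ sums to zero over $i$. It is an average of order $p$ independent variables of the form $Z$, so its variance is at most $Cp^{-2}\|D^2g\|^2$. On $\mathcal E_2\cap\mathcal E_3$, this is at most $Cp^{-2}\|g\|_0^2$ by (13).

*Step 4: noise in the reference ranks.* Let $w$ be the array $D^2g$ computed with $\Psi$ in place of $\hat\Psi$. As in (13), $\|w\|\le2\|g\|_0$ on $\mathcal E_2$. On $\mathcal E$,

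$$|\langle z,D^2g-w\rangle|\le C(Hp^{-1}\log p)^2p^{1/10}\|g\|_0=o(1/p)\|g\|_0.$$

Condition on both samples of every probe, within $\mathcal E_1\cap\mathcal E_2$. Then

$$\langle z,w\rangle=\int\gamma\,d\zeta,\qquad \gamma=\operatorname{ave}_i\sum_rw_{ir}\mathbf 1_{(T^1_{i,r-1},\,T^1_{ir}]}.$$

These intervals have length at most $C/H$, so $\int\gamma^2\le C\|w\|^2$. Moreover, $\int\gamma\,d\zeta$ is the centered average, over the reference times $t$, of

$$\gamma(t)/\psi(t)+\int_t^\infty\gamma\,(1/\psi)'.$$

The reference times are independent, have bounded densities, and number of order $p^2$. The second moment of $\langle z,w\rangle$ is therefore at most $Cp^{-2}\|g\|_0^2$. This completes the proof of (15).

*Step 5: solving the linear system.* On $\mathcal E$, (13) shows that $B$ differs from $\langle\cdot,\cdot\rangle_0$ on $\mathcal P$ by at most $3\tau_p$ in operator norm. So (5) has a unique solution $\hat g=g_*+\hat h$, where $\hat h\in\mathcal P$ satisfies $B(\hat h,g)=-B(g_*,g)$ for all $g\in\mathcal P$.

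Define $h_0\in\mathcal P$ by $\langle h_0,g\rangle_0=-B(g_*,g)$. Summing (15) over an orthonormal basis gives $\|h_0\|_0=O_P(\sqrt M/p)$. Consequently

$$\|\hat h-h_0\|_0\le C\tau_p\|h_0\|_0=o_P(1/p).$$

By (12), evaluation at $u\in A$ is represented by an element $\phi_u\in\mathcal P$ with $\|\phi_u\|_0^2\le CV$. Since $h_0(u)=-B(g_*,\phi_u)$, (15) gives $\mathbb E[h_0(u)^2\mathbf 1_{\mathcal E}]\le CV/p^2$. Integrating over $A$ and applying (12) to $\hat h-h_0$, we obtain

$$\bar h:=\|\hat h\|_{L^2(A)}=O_P(\sqrt V/p).$$

*Step 6: averaging over edges.* W.h.p. both $\Psi(t_e)$ and $\hat\Psi(t_e)$ lie in $A$ for all central edges. By (F2), $|\hat h|\le CM\bar h$ and $|\hat h'|\le CM^3\bar h$ on $A$. Hence $\hat h(\hat\Psi(t_e))=\hat h(\Psi(t_e))+o(\bar h)$ uniformly over these edges.

The function $t\mapsto\hat h(\Psi(t))^2\mathbf 1\{\Psi(t)\in A\}$ has integral at most $C\bar h^2$ and total variation at most $CM^4\bar h^2$. By (F1) and $M^4=o(p^{1/4})$, its average over all edges is $O_P(\bar h^2)$. Finally, $\sup_J|\zeta|=O_P(1/p)$ by (7). Together with (14), this proves part (a).

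*Part (b).* Extend $g_0$ from $\Psi(J)$ to $[0,1]$ with bounded $C^2$ norm, and note that $D^0g_0=0$. On $\mathcal E$, every $C^2$ function $g$ satisfies

$$\|D^1g-D^0g\|\le CH\delta\|g\|_{C^2},\qquad \sqrt{Q(g\circ\Psi)}\le C\|D^0g\|+C\|g\|_{C^2}/H.$$

The value of (6) at $g_0$ is thus $O(p^{-1/4})$. It follows that $\|\check g\|_{C^2}\le C$ and $Q((\check g-g_0)\circ\Psi)\to0$. For every fixed $m$, Lemma 2 gives $\sup_A|\check g-g_0|\le o(1)+Cm^{-1/2}$. Letting $m\to\infty$ proves consistency. ∎

### S4. Proofs of Theorems 3 and 1

**Proof of Theorem 3.** We use Assouad's method (see Tsybakov (2009)).

*Construction.* Let $b_k=\min\{M,(k^2\Delta_k)^{-1}\}$, and let $\omega_k\in[k,k+1]$ attain $\Delta_k$. Fix a large integer $k_*$. The terms with $k<k_*$ have bounded sum, and $b_{k_*}\ge k_*^{-2}$. So the integers in $[k_*,M]$ from some residue class modulo $k_*$ form a set $\mathcal K$ with

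$$\sum_{k\in\mathcal K}b_k\ge c\min(M,V_M).$$

Put $a_k=c_0\sqrt{b_k}/p$ for a small constant $c_0$. For $\theta\in\{-1,1\}^{\mathcal K}$, define

$$\eta_\theta(t)=\sum_{k\in\mathcal K}\theta_ka_k\cos\omega_kt,\qquad \beta_\theta(x)=\int\eta_\theta(v+x)\,dG(v).$$

Since $M=p^{o(1)}$, both functions and each of their derivatives are $O(p^{-1+o(1)})$. Let $f_\theta$ be the image of $f$ under $x\mapsto x+\beta_\theta(x)$. Then $f_\theta\to f$ for any sequence of choices of $\theta$.

Under $f_\theta$, define $Y_e$ by $t_e=Y_e+\eta_\theta(Y_e)$. The $Y_e$ have the same order as the $t_e$. We may therefore give the statistician the edges, the $Y_e$ and the activation times.

*Closeness of neighbors.* Given $w=\max(v_i,v_j)$, the variable $Y_{ij}-w$ has sub-density $f(\Theta)\Theta'$, where

$$\Theta(y)=(\mathrm{id}+\beta_\theta)^{-1}\{y+\eta_\theta(w+y)\}=y+\eta_\theta(w+y)-\beta_\theta(y)+O(p^{-2+o(1)}).$$

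The remainder is bounded in $C^1$. The function $\sqrt f$ is Lipschitz, because $f'^2\le2f\sup|f''|$. The Hellinger distance between two such laws is thus at most a constant times the $C^1$ distance between their maps $\Theta$. If only $\theta_k$ is changed, this is at most

$$Ca_kk\,\Big|e^{\mathrm i\omega_kw}-\int e^{\mathrm i\omega_kv}dG(v)\Big|+O(p^{-2+o(1)}).$$

Since $w$ equals $v_i$ or $v_j$, the squared modulus has mean at most $2\Delta_k$. Summing over pairs and averaging over the activation times, we bound the squared Hellinger distance between the full experiments by

$$Cp^2a_k^2k^2\Delta_k+o(1)\le Cc_0^2+o(1).$$

For small $c_0$, their total variation distance is at most $1/2$. Under uniform $\theta$, any estimator $\hat\theta$ then errs in each coordinate with probability at least $1/4$. So for some $\theta$, with probability at least $1/8$,

$$\sum_ka_k^2\mathbf 1\{\hat\theta_k\ne\theta_k\}\ge\tfrac18\sum_ka_k^2. \tag{16}$$

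*Separation.* Let $\|\cdot\|_Y$ be the norm on central edges used in (2). W.h.p., uniformly in $\theta$, all coefficients satisfy

$$\Big\|x_0+x_1Y+\sum_ky_k\cos\omega_kY\Big\|_Y^2\ge c\Big(x_0^2+x_1^2+\sum_ky_k^2\Big). \tag{17}$$

To see this, insert a nonzero smooth weight $0\le\chi\le1$ supported near the median of $\Psi_\infty$. We have $Y_{ij}=\max(v_i,v_j)+X_{ij}+O(p^{-1+o(1)})$ with $X_{ij}\sim f$. By (F1), the weighted Gram matrix is therefore within $O_P(M^2p^{-1/4})$, in operator norm, of the Gram matrix for $\chi\,d\Psi_\infty$.

The Fourier transforms of $\chi\Psi_\infty'$ and $t\chi\Psi_\infty'$ decay faster than any power. The frequencies are at least $k_*-1$ apart from each other and from zero. For large $k_*$, the latter matrix is thus as close as we wish to a block diagonal matrix. Its blocks are the Gram matrix of $(1,t)$ and $\frac12\int\chi\,d\Psi_\infty$ times the identity. This proves (17).

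Given an estimator $\hat t$, let $\hat\theta$ minimize over $\theta'$ the loss of $\hat t$ for the times $t^{\theta'}=Y+\eta_{\theta'}(Y)$. Modulo constants, the vectors $t^\theta$ and $t^{\hat\theta}$ have norms of order one, and both are within $L_\varepsilon$ of the span of $\hat t$. By the triangle inequality for angles between lines,

$$\|t^{\hat\theta}-a-bt^\theta\|_Y\le CL_\varepsilon\quad\text{for some }a,b. \tag{18}$$

Now (17) gives $(1-b)^2+\sum_ka_k^2(\hat\theta_k-b\theta_k)^2\le CL_\varepsilon^2$. As $\sum_ka_k^2\le1$, it follows that $\sum_ka_k^2(\hat\theta_k-\theta_k)^2\le CL_\varepsilon^2$. Combining this with (16) proves the theorem. ∎

**Proof of Theorem 1.** The first assertion of (P1) is Theorem 2(b). Suppose that $G$ is supported on $v_0+b\mathbb Z$. For small $s>0$, the increasing map $t\mapsto t+s\sin\{2\pi(t-v_0)/b\}$ sends the times (1) to

$$\max(v_i,v_j)+X_{ij}+s\sin(2\pi X_{ij}/b).$$

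These times have the same order. They follow (1) with an intensity $f^{(s)}$ that satisfies (C1) for small $s$ and tends to $f$ as $s\to0$. The functions $1$, $t$ and this sine are linearly independent on every interval. By (F1) and the argument for (18), the losses of any estimator for the two sets of times sum to at least $cs$ w.h.p. Taking $s$ fixed rules out consistency under both intensities, and taking $s=\sqrt{r_p}$ rules out any rate $r_p\to0$.

For (P2), sufficiency follows from Theorem 2(a) and Remark 1. Necessity follows from (P1) if $G$ is lattice, and from Theorem 3 otherwise. If $G$ is absolutely continuous, then $\inf_k\Delta_k>0$ by the Riemann–Lebesgue lemma, so $V_\infty<\infty$.

For (P3), repeat the proof of Theorem 3 with the single frequency $k_*$, amplitude $c_0/p$ and $\beta_\theta=0$. Both hypotheses now have intensity $f$, and their squared Hellinger distance is at most $Cc_0^2+o(1)$. Hence $L_\varepsilon\ge c/p$ with probability bounded away from zero. ∎

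### S5. Proof of Corollary 1

A law on at most two points is lattice, which gives (a). By (P1), we may assume in the other parts that $G$ is not lattice. With $y=\omega W/(2\pi)$,

$$\Delta(\omega)\asymp\|y\|_{\mathbb Z}^2+\sum_{1<j<m}\|y\lambda_j\|_{\mathbb Z}^2.$$

If $l$ is the integer nearest to $y$, this is at least $c\sum_j\|l\lambda_j\|_{\mathbb Z}^2$, and it has exactly that order at $y=l$. Each $l\ge1$ corresponds to boundedly many intervals $[k,k+1]$, all with $k\asymp l$. Therefore

$$c\,\Sigma_{cM}\le V_M\le C(1+\Sigma_{CM}),\qquad \Sigma_M=\sum_{1\le l\le M}\frac1{l^2\sum_j\|l\lambda_j\|_{\mathbb Z}^2}.$$

Let $m=3$ and $\lambda=\lambda_2$. The distinct continued fraction denominators $1=l_0<l_1<\cdots$ of $\lambda$ satisfy $\|l_j\lambda\|_{\mathbb Z}<1/l_{j+1}$. The term of $\Sigma_M$ at $l_j$ is thus at least $(l_{j+1}/l_j)^2\ge\log(l_{j+1}/l_j)$. Telescoping gives $\Sigma_M\ge\log M$. Given $r_p=o(\sqrt{\log p}/p)$, apply Theorem 3 with

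$$\log M\sim\{\max(1,p^2r_p^2)\log p\}^{1/2}.$$

Then $\log M=o(\log p)$ and $p^2r_p^2=o(\log M)$, so $r_p$ is not attainable.

If $\lambda$ is badly approximable, the points $l\lambda$ modulo one with $2^j\le l<2^{j+1}$ are at least $c2^{-j}$ apart from each other and from zero. Their contribution to $\Sigma_M$ is at most $C\sum_{s\ge1}s^{-2}$. Hence $V_M=O(\log M)$, and Theorem 2(a) completes (b).

For (c), it suffices to keep two ratios $\lambda,\lambda'$, which we take to be uniform on $[0,1]^2$. Put $Z_l=\|l\lambda\|_{\mathbb Z}^2+\|l\lambda'\|_{\mathbb Z}^2$, so that $\Pr(Z_l\le x)\le\pi x$. By the Borel–Cantelli lemma, almost surely $Z_l\ge l^{-2}$ for all large $l$. Also $\mathbb E\min(l^2,1/Z_l)\le C\log(2l)$. Since $\sum_l l^{-2}\log(2l)<\infty$, the series $\sum_l(l^2Z_l)^{-1}$ converges almost surely, and (P2) applies. ∎

### S6. Proof of Proposition 1

We use a rank version of the dissimilarity of Zhang, Levina and Zhu (2017). Put $R_{ij}=1$ for pairs that never connect, and define

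$$\Omega_{il}=\frac1p\sum_{j\ne i,l}\{1-\max(R_{ij},R_{lj})\},\qquad \hat\rho(i,i')=\max_{l\ne i,i'}|\Omega_{il}-\Omega_{i'l}|.$$

Let $\nu$ be the law of the memberships, and let $\Psi_\infty$ now be the distribution function of a finite connecting time in the full model. Define $\Phi(q,v)\in L^2(\nu\otimes G\otimes\Psi_\infty)$ by

$$\Phi(q,v)(k,u,t)=\int_{-\infty}^{t-\max(v,u)}f_{qk},$$

and write $\Phi_i=\Phi(z_i,v_i)$. Fact (F1) holds in this model with the same proof. Together with Hoeffding's inequality, it gives $\Omega_{il}=\langle\Phi_i,\Phi_l\rangle_{L^2}+o_P(1)$ uniformly in $i\neq l$.

The map $\Phi$ is continuous in $v$, and the activation times in every cluster become dense in $[v_-,v_+]$. Consequently, uniformly in $i,i'$,

$$\hat\rho(i,i')=\sup_{q,v}|\langle\Phi_i-\Phi_{i'},\Phi(q,v)\rangle_{L^2}|+o_P(1).$$

The supremum lies between $\frac12\|\Phi_i-\Phi_{i'}\|_{L^2}^2$ and $\|\Phi_i-\Phi_{i'}\|_{L^2}$.

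If $\Phi(q,v)=\Phi(q',v')$, then $f_{qk}$ is a translate of $f_{q'k}$ for every $k$. The supports coincide, so the two rows are equal and $q=q'$. By compactness, $\hat\rho\ge c$ between different clusters w.h.p. Within a cluster, $\hat\rho=o_P(1)$ uniformly over nodes with consecutive activation times. Single linkage, stopped at $K$ groups, therefore returns the true partition w.h.p.

Run Algorithm 1 on the recovered cluster of node 1, and evaluate $\hat g\circ\hat\Psi$ at all edges of the network. W.h.p. this is the estimator computed from a true cluster, which is a one-cluster network with order $p$ nodes. The connecting times of all blocks have the same range. Hence the central edges of the network satisfy $\Psi(t_e)\in[\varepsilon',1-\varepsilon']$ w.h.p., for some fixed $\varepsilon'>0$. Steps 1–5 of Section S3 apply with $\varepsilon'$. Step 6 uses only (F1) for the edges being averaged, so it gives $L_\varepsilon=O_P(1/p)$. ∎
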